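\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pj}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\poly}{poly}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assm}[thm]{Assumption}

\title{Learning Every Gaussian-Smoothed Log-Concave Distribution\\ in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

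\begin{document}
\maketitle

\begin{abstract}
Let $Q$ be any log-concave distribution on $\R^n$ with covariance at most the identity, for example the uniform distribution on an arbitrary isotropic convex body. We show that $Q*\cN(0,\sigma^2I_n)$ can be learned from samples to TV error $\ep$ in time $\exp(O(\sigma^{-10}\ln^5(2n/\ep)))$. Without the noise, exponentially many samples in a power of $n$ are needed. With it, we show that the sample complexity is $\exp(\sigma^{-2}\ln^{\Theta(1)}n)$, so quasi-polynomial complexity is unavoidable. As consequences, every log-concave distribution can be learned to any fixed relative Wasserstein error in quasi-polynomial time, and the Bayes denoising risk of an unknown log-concave prior can be attained from noisy data alone.

The algorithm trains a diffusion model whose drift is a low-degree polynomial in the noise injected so far. We prove higher-order noise sensitivity bounds on path space, which show that such a model exists. To fit it, we use the part of the model already trained to recover the noise behind each sample. The main difficulty is that errors then feed back into the training data. We control this with robust mean estimation and the Gaussian log-Sobolev inequality.
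\end{abstract}

\tableofcontents

\section{Introduction and main results}

We study the problem of learning, from iid samples, a distribution on $\R^n$ of the form
\[
P=Q*\cN(0,\sigma^2I_n),
\]
where the mixing measure $Q$ is unknown. The learner must return a sampler whose output is $\ep$-close to $P$ in TV distance. Gatmiry, Kelner and Lee \cite{GKL} used diffusion models to do this in quasi-polynomial time when $Q$ is supported on a few balls of constant radius. They pointed out that this non-parametric class escapes the curse of dimensionality, and asked which other families diffusion models can learn.

In their class a sample carries little information about the point of $Q$ that produced it. We consider a class in which it can carry $\Theta(n)$ bits: all log-concave distributions. This is the central non-parametric class in high-dimensional sampling and in shape-constrained statistics. It is also a standard example of the curse of dimensionality, since learning a convex body from uniform samples takes $2^{\Omega(\sqrt n)}$ of them \cite{GR}. We show that any constant amount of Gaussian noise reduces both the sample size and the running time to quasi-polynomial.

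\subsection{Main results}

\begin{assm}\label{a:lc}
The distribution $Q$ is log-concave and $\Cov(Q)\preceq I_n$. The noise level $\sigma\in(0,1]$ is known.
\end{assm}

The covariance bound only fixes the scale. If $\Cov(Q)\preceq R^2I_n$ with $R\ge\sigma$, replace $\sigma$ by $\sigma/R$ in the bounds below. We do not assume that $Q$ is smooth, subgaussian, of low intrinsic dimension, or described by few parameters. Throughout, $0<\ep\le1/2$.

\begin{thm}\label{t:main}
Under Assumption~\ref{a:lc}, with probability at least $1-\ep$, Algorithm~\ref{alg} returns a sampler whose output is $\ep$-close to $P$ in TV distance. The number of samples from $P$, the training time and the time to generate a sample are all at most
\[
\exp\Big(O\big(\sigma^{-10}\ln^5(2n/\ep)\big)\Big).
\]
\end{thm}

\begin{algorithm}[h!]
\caption{Learning a smoothed log-concave distribution (parameters are in Section~\ref{s:not})}\label{alg}
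\begin{algorithmic}[1]
\State \textbf{Input:} $\ep$, $\sigma$, and sample access to $P$. \Comment{Learning}
\State Let $T=\sigma^{-2}$ and $N=\lceil C_0T\ln(2n/\ep)\rceil$. Let $g_0$ be the mean of $\lceil e^{4N}\rceil$ samples.
\For{$j=1,\dots,J-1$}
 \State Draw $e^{\Theta(DN)}$ fresh samples from $P$.
 \For{each sample $Y$}
  \State Draw a Brownian bridge $(\theta_t)_{0\le t\le T}$ from $0$ to $TY$.
  \State For $i=0,\dots,j-1$, let $\wh\xi_{i+1}=\big(\theta_{t_{i+1}}-\theta_{t_i}-h\,g_i(\wh\xi_1,\dots,\wh\xi_i)\big)/\sqrt h$.\label{l:enc}
  \State Let $Z=(TY-\theta_{t_j})/(T-t_j)$, and form the vector $\Phi_j(\wh\xi)\otimes(Z-g_{j-1}(\wh\xi))$.\label{l:vec}
 \EndFor
 \State Estimate the mean of these vectors robustly (Lemma~\ref{l:rob}). Read the result as the Hermite coefficients of a polynomial $u_j\in\cP_j$, and let $\wt g_j=g_{j-1}+u_j$.\label{l:mean}
 \State Let $g_j$ minimize $\|g-\wt g_j\|^2+\pen(g)$, to within $\eta_0$, over $g\in\cP_j$ with $\|g-\wt g_j\|\le1$.\label{l:opt}
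\EndFor
\State Let $\wh\theta_0=0$ and draw independent $\xi_1,\dots,\xi_J\sim\cN(0,I_n)$. \Comment{Generation}
\State For $j=0,\dots,J-1$, let $\wh\theta_{j+1}=\wh\theta_j+h\,g_j(\xi_1,\dots,\xi_j)+\sqrt h\,\xi_{j+1}$.\label{l:gen}
\State \textbf{Output:} $\wh\theta_J/t_J$.
\end{algorithmic}
\end{algorithm}

The generation part of Algorithm~\ref{alg} is a diffusion sampler in which time is the inverse of the noise variance. Its drift $g_j$ estimates the optimal denoiser, or equivalently the score. The unusual feature is that $g_j$ is a polynomial in the past noise $\xi_1,\dots,\xi_j$ instead of the current position. The learning part works from high noise to low noise. It runs the model built so far backwards, to find the noise that would have generated each data point, and uses that noise as the features for the next regression. The penalty in line~\ref{l:opt} keeps the Jacobian of $g_j$ small in operator norm.

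The next theorem shows that no polynomial bound is possible. For the number of samples, it also identifies the power of $\sigma$ in the exponent.

\begin{thm}\label{t:samples}
Under Assumption~\ref{a:lc}, with no limit on running time, $\exp(O(\sigma^{-2}\ln^5\frac{2n}{\ep\sigma}))$ samples suffice to learn $P$ to TV error $\ep$ with probability $1-\ep$. Conversely, there is $c>0$ such that for large $n$ and $n^{-c}\le\sigma\le1$, learning $P$ to TV error $1/4$ with probability $2/3$ requires $\exp(c\,\sigma^{-2}\ln^2n)$ samples. This holds even if the samples come from $Q$.
\end{thm}

A learner with clean samples can add the noise itself. This gives a guarantee for log-concave distributions with no smoothing and no normalization.

\begin{cor}\label{c:w2}
Let $Q$ be any distribution on $\R^n$ with a log-concave density. Given samples from $Q$, in time $\exp(O(\ep^{-10}\ln^5(2n/\ep)))$ one can construct, with probability at least $1-\ep$, a sampler whose law $\wh Q$ satisfies
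\[
W_2(\wh Q,Q)\le\ep\sqrt{\tr\Cov(Q)}.
\]
\end{cor}

The empirical measure needs $e^{\Omega(n)}$ samples for this guarantee, even when $Q$ is Gaussian. The trained model can also denoise and evaluate the density.

\begin{cor}\label{c:den}
In the setting of Theorem~\ref{t:main}, with the same complexity and success probability, one obtains randomized procedures $\wh x$ and $\wh p$ such that, for a fresh $X\sim Q$ and $Y\sim\cN(X,\sigma^2I_n)$,
\[
\E|\wh x(Y)-X|^2\le\E\big|\E[X\mid Y]-X\big|^2+\ep,
\qquad
\E\Big|\frac{\wh p(Y)}{p(Y)}-1\Big|\le\ep .
\]
Here $p$ is the density of $P$.
\end{cor}

The excess risk $\ep$ is the total over all $n$ coordinates.

Some questions remain open. We do not know whether the running time can match the power $\sigma^{-2}$ in Theorem~\ref{t:samples}. Our proof also does not cover mixtures of several log-concave distributions, so our class and that of \cite{GKL} are incomparable.

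\subsection{Related work}

\paragraph{Gaussian location mixtures.}
For mixtures of $k$ spherical Gaussians, Diakonikolas and Kane gave a quasi-polynomial algorithm \cite{DK20}, and later a polynomial one for means of norm $O(\sqrt{\ln k})$ \cite{DK24}. Do and Dao \cite{DD} recently removed the norm bound. The algorithm of \cite{GKL} allows continuous mixing measures on $k$ balls of radius $R_0$, with an exponent polynomial in $R_0/\sigma$. Covering most of an isotropic cube takes $e^{\Omega(n)}$ balls of radius $o(\sqrt n)$, so these results give exponential bounds here. General rates for smoothed empirical measures also carry a factor exponential in $n$ \cite{GGNP}. The preprint \cite{Score} compares the sample complexities of learning a distribution and learning its score, for smooth subgaussian laws under a covariance condition. Log-concave laws need not be subgaussian.

\paragraph{Learning log-concave distributions.}
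Log-concave density estimation has a large literature \cite{CSS,KS,KDR}. From $m$ samples, the minimax squared Hellinger risk in fixed dimension $n\ge2$ is $m^{-2/(n+1)}$ up to logarithms. Efficient algorithms in high dimension are known for special bodies such as parallelepipeds \cite{FJK} and simplices \cite{AGR}. We know of no earlier quasi-polynomial bound, on time or on samples, for the tasks in Theorem~\ref{t:main} and Corollary~\ref{c:w2}.

\paragraph{Diffusion models and stochastic localization.}
Accurate scores give accurate samplers by Girsanov's theorem \cite{CCL,BDDD}, and the underlying process is Eldan's stochastic localization \cite{Eld,Mon}. We use the standard control of its covariance at small times \cite{KL}, together with Klartag's bound on the Poincar\'e constant \cite{Kla}. The recent proofs of the Kannan--Lov\'asz--Simonovits conjecture \cite{BKL,BaK} are not needed. The closest precursor of our structural result is due to Mikulincer and Shenfeld \cite{MS}. They showed that the map from Brownian motion to an isotropic log-concave measure has a first derivative with polylogarithmic moments. We bound derivatives of all orders.

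\paragraph{Low-degree approximation and robust regression.}
Learning by low-degree approximation in Gaussian space goes back to \cite{KOS}. The idea of bounding logarithmically many derivatives of a posterior mean, in order to reach polylogarithmic degree, comes from \cite{GKL}. Bizeul and Klartag \cite{BiK} study polynomial approximation under log-concave measures. Our use of Appell polynomials follows \cite{LL,BaK}. Conditioning each step on past noise is the parameterization of inverse autoregressive flows \cite{IAF}, and robust estimation of a regression gradient appears in \cite{PSBR}.

\subsection{Notation}\label{s:not}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_\op$ for the Frobenius and operator norms, and $\|f\|=(\E|f|^2)^{1/2}$. The Hellinger distance is given by $d_H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. It satisfies $\TV\le d_H$ and $d_H^2\le\min\{\KL,2\TV\}$. The Poincar\'e constant $C_P(\nu)$ is the least number with $\Var_\nu f\le C_P(\nu)\E_\nu|\nabla f|^2$ for all $f$. By \cite{Kla}, there is $\psi=O(\ln2n)$, $\psi\ge1$, such that
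\begin{equation}\label{e:kls}
C_P(\nu)\le\psi\,\|\Cov(\nu)\|_\op\qquad\text{for every log-concave $\nu$ on $\R^n$.}
\end{equation}

Let $T=\sigma^{-2}$, and let $N$ be any integer with $N\ge C_0\ln(2nT/\ep)$. The value in Algorithm~\ref{alg} qualifies. Set
\begin{gather*}
\rho=C\sqrt n\,N,\qquad \Lambda^2=C\psi N,\qquad D=\lceil C\psi TN^3\rceil,\\
J=\lceil Te^{4N}\rceil,\qquad h=T(1-\ep/\sqrt n)/J,\qquad t_j=jh,\qquad \ell_j=\min\{\rho^2,1/t_j\},\\
V_j=\ell_j+\frac1{T-t_j}+\kappa\psi,\qquad \eta_0=e^{-2N},\qquad \eta_{j+1}=(1+\kappa hV_j)\,\eta_j .
\end{gather*}
Here $C$, $\kappa$ and $C_0$ are large absolute constants, chosen in that order. The constants hidden by $\lesssim$ do not depend on $\kappa$ or $C_0$. By the choice of $C_0$, each fixed polynomial in $n,T,N,1/\ep$ that appears below is at most $e^{N/4}$. We use this without further comment. Note that $h\le e^{-4N}$.

Let $\cP_j$ be the space of polynomial maps $\R^{nj}\to\R^n$ of degree at most $D$. Unless an argument is shown, they are evaluated at independent standard Gaussians $\xi=(\xi_1,\dots,\xi_j)$. Let $\Phi_j$ be the vector of orthonormal Hermite polynomials of degree at most $D$ on $\R^{nj}$. Taking coefficients identifies $(\cP_j,\|\cdot\|)$ with a Euclidean space of dimension at most $n(nJ+1)^D=e^{O(DN)}$. We write $\Pi$ for the orthogonal projection onto $\cP_j$, and define the convex penalty
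\[
\pen(g)=\E\big(\|\nabla g(\xi)\|_\op-\Lambda\big)_+^2 .
\]
Running times count operations on real numbers. We treat Gaussian sampling and polynomial-time eigendecomposition as exact.

\section{Proof overview}

Observe $X\sim Q$ through the process $\theta_t=tX+B_t$, where $B$ is a Brownian motion. Then $\theta_T/T\sim P$. The process solves $d\theta_t=a_t(\theta_t)\,dt+dW_t$, where $a_t$ is the posterior mean of $X$ and $W$ is another Brownian motion. So it is enough to learn the denoisers $a_t$.

A first attempt is to fit $a_t$ by a polynomial in $\theta_t$. The law of $\theta_t$ need not be close to any Gaussian, so the change of measure in \cite{GKL} is unavailable. It can also have exponential tails. Under the weight $e^{-|x|}$, polynomials of degree $d$ approximate Lipschitz functions only at the worst-case rate $1/\ln d$ \cite{FGR}. We avoid both problems with three ideas.

\begin{itemize}
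\item \textbf{Noise sensitivity on path space.} The process $W$ is exactly Gaussian for every $Q$, so we regard $a_t(\theta_t)$ as a function of $W$. The Poincar\'e inequality bounds all derivatives of $a_t$ in a norm that is stable under composition. These bounds pass through the differential equation, and show that $a_t(\theta_t)$ is close to a polynomial of degree $D$ in the increments of $W$ (Section~\ref{s:ns}).

\item \textbf{Using the model to compute the features.} The data do not reveal $W$, but subtracting the drift learned so far gives an approximation. If the model has squared Hellinger error $\eta$, the recovered increments behave like Gaussians with an $\eta$ fraction of outliers. A bound that charges each outlier the squared size of the label gives regression error $n\eta$. Girsanov's theorem then gives only $\dot\eta\lesssim n\eta$, which allows growth by $e^{\Omega(n)}$. Robust mean estimation charges the largest variance in a single direction instead.

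\item \textbf{Removing large residuals with the log-Sobolev inequality.} That variance is small only where the previous drift $g_{j-1}$ is accurate. It can be inaccurate on a set of measure about $e^{-N}$, and the error on that set must not be amplified in the next step. The penalty makes the error function essentially $\Lambda$-Lipschitz, with $\Lambda^2\asymp\psi N$. On a set of measure $e^{-N}$, the log-Sobolev inequality gains a factor $1/N$. The two factors of $N$ cancel (Section~\ref{s:res}).
\end{itemize}

The outcome is the inequality
\[
\dot\eta=O\Big(\min\{\rho^2,1/t\}+\frac1{T-t}+\psi\Big)\,\eta .
\]
Errors therefore grow by a factor of only $\poly(nN/\ep)\,e^{O(\psi T)}$ over the whole run. We pay for this by starting at accuracy $e^{-2N}$.

\section{Diffusion models}

\subsection{The observation process}

Let $\mu$ be the mean of $Q$. Let $\bar Q$ be $Q$ conditioned on the ball of radius $\rho$ around $\mu$. It is log-concave, and is used only in the analysis. By Borell's lemma the ball has mass at least $1-e^{-3N}$. Hence
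\begin{equation}\label{e:trunc}
\TV(Q,\bar Q)\le e^{-3N},\qquad \Cov(\bar Q)\preceq2I_n,\qquad |\E_{\bar Q}X-\mu|\le2e^{-3N/2}.
\end{equation}
Let $\bar Q_{t,\theta}(dx)\propto e^{\langle\theta,x\rangle-t|x|^2/2}\,\bar Q(dx)$. Write $a_t(\theta)$ for its mean and $A_t(\theta)=\nabla a_t(\theta)$ for its covariance. Since the support is compact, each derivative of $a_t$ is bounded uniformly in $t$ and $\theta$. The measure $\bar Q_{t,\theta}$ is $t$-strongly log-concave, so
\begin{equation}\label{e:bl}
C_P(\bar Q_{t,\theta})\le1/t,\qquad \|A_t(\theta)\|_\op\le\min\{\rho^2,1/t\}.
\end{equation}
In particular $a_{t_j}$ is $\ell_j$-Lipschitz.

Let $X\sim\bar Q$ and $\theta_t=tX+B_t$. We use the following standard facts \cite{KL}. Given $(\theta_s)_{s\le t}$, the law of $X$ is $\bar Q_{t,\theta_t}$. There is a Brownian motion $W$ with
\begin{equation}\label{e:sde}
\theta_t=W_t+\int_0^ta_s(\theta_s)\,ds .
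\end{equation}
Along the path,
\begin{equation}\label{e:dA}
da_t=A_t\,dW_t,\qquad dA_t=\sum_{i=1}^nK_{t,i}\,dW_{t,i}-A_t^2\,dt,
\end{equation}
where $K_t$ is the third central moment tensor of $\bar Q_{t,\theta_t}$ and the matrices $K_{t,i}$ are its slices.

Put $\xi_j=(W_{t_j}-W_{t_{j-1}})/\sqrt h$ and $F_j=a_{t_j}(\theta_{t_j})$. The martingale $a_t(\theta_t)$ has orthogonal increments and total variance at most $2n$. With \eqref{e:bl} and \eqref{e:dA}, this gives the first two of the following bounds. The third follows by comparison with an integral.
\begin{equation}\label{e:disc}
\int_0^{t_J}\|a_s(\theta_s)-F_{\lfloor s/h\rfloor}\|^2ds\le2nh,\qquad
\|F_j-F_{j-1}\|^2\le n\rho^4h,\qquad
h\sum_{j<J}\ell_j\le2+\ln(\rho^2T).
\end{equation}

\subsection{Convergence guarantee}

Fix polynomials $g_i\in\cP_i$. Define $\wh\theta_j$ by line~\ref{l:gen} of Algorithm~\ref{alg}, using the increments $\xi_j$ of $W$, and put $\wh F_j=a_{t_j}(\wh\theta_j)$. Let $\nu_j$ be the law of $(\theta_{t_1},\dots,\theta_{t_j})$, and let $\wh\nu_j$ be the law of $(\wh\theta_1,\dots,\wh\theta_j)$.

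\begin{lem}[Accurate drifts give an accurate model]\label{l:gir}
Let $S_j=2nh+h\sum_{i<j}\|g_i-F_i\|^2$. Then
\[
\|\wh F_j-F_j\|^2\le2\ell_jS_j,\qquad
d_H^2(\nu_j,\wh\nu_j)\le2S_j+4h\sum_{i<j}\ell_iS_i .
\]
Moreover, the law of $\theta_{t_J}/t_J$ is within TV distance $\ep/2+e^{-3N}$ of $P$.
\end{lem}

\begin{proof}
We have $\wh\theta_j-\theta_{t_j}=\int_0^{t_j}(g_{\lfloor s/h\rfloor}-a_s(\theta_s))\,ds$. By Cauchy--Schwarz and \eqref{e:disc}, $\|\wh\theta_j-\theta_{t_j}\|^2\le2t_jS_j$. The first claim follows because $\ell_j^2t_j\le\ell_j$.

Let $\nu_j'$ be the law of the first $j$ steps of the Euler chain
\begin{equation}\label{e:euler}
\theta'_0=0,\qquad\theta'_{i+1}=\theta'_i+h\,a_{t_i}(\theta_i')+\sqrt h\,\xi_{i+1}.
\end{equation}
Girsanov's theorem and \eqref{e:disc} give $\KL(\nu_j\|\nu_j')\le nh$. The path $(\wh\theta_1,\dots,\wh\theta_i)$ and the noise $(\xi_1,\dots,\xi_i)$ determine each other. So the chain rule gives
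\[
\KL(\wh\nu_j\|\nu_j')=\frac h2\sum_{i<j}\|g_i-\wh F_i\|^2\le h\sum_{i<j}\big(\|g_i-F_i\|^2+2\ell_iS_i\big).
\]
The triangle inequality for $d_H$ gives the second claim.

Finally, $\theta_{t_J}/t_J$ has law $\bar Q*\cN(0,I_n/t_J)$. With $\Delta=\ep/\sqrt n\le1/2$,
\[
\KL\big(\cN(0,I_n/T)\,\|\,\cN(0,I_n/t_J)\big)=\tfrac n2\big(-\Delta-\ln(1-\Delta)\big)\le\ep^2/2 .
\]
Now apply Pinsker's inequality and \eqref{e:trunc}.
\end{proof}

\section{Noise sensitivity of the denoiser}\label{s:ns}

For a smooth map $f$ with values in $\R^n$ and $m\ge1$, define pointwise
\[
[f]_m=\frac1{m!}\sup_{|u|=1}\big\|\nabla^m\langle u,f\rangle\big\|_F .
\]
Thus $[f]_1=\|\nabla f\|_\op$. These quantities satisfy the chain rule
\begin{equation}\label{e:chain}
[f\circ g]_m\le\sum_{k\ge1}[f]_k\sum_{\substack{m_1+\dots+m_k=m\\ m_i\ge1}}[g]_{m_1}\cdots[g]_{m_k},
\end{equation}
with $[f]_k$ evaluated at the value of $g$. To see this, let $L_m$ be the linear map $u\mapsto\nabla^m\langle u,g\rangle/m!$, which has operator norm $[g]_m$. The $m$th Taylor coefficient of $\langle u,f\circ g\rangle$ is the symmetrization of the sum of the tensors $(L_{m_1}\otimes\dots\otimes L_{m_k})\nabla^k\langle u,f\rangle/k!$. Symmetrization does not increase the Frobenius norm.

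\subsection{Derivatives of the posterior mean}

The two lemmas of this subsection use known arguments \cite{LL,BaK,KL}. We include the proofs.

\begin{lem}\label{l:cum}
If $C_P(\bar Q_{t,\theta})\le r^2$, then $[a_t]_m(\theta)\le r^{m+1}$ for all $m\ge1$.
\end{lem}

\begin{proof}
Take expectations over $X\sim\bar Q_{t,\theta}$. Let $w(x,v)=e^{\langle v,x\rangle}/\E e^{\langle v,X\rangle}$ and $\mathcal A_m(x)=\nabla_v^mw(x,0)$. Since $\E w(X,v)=1$, we have $\E\mathcal A_m(X)=0$ for $m\ge1$. Since $\nabla_xw=vw$, every symmetric $m$-tensor $S$ with slices $S_i$ satisfies $\partial_i\langle S,\mathcal A_m\rangle=m\langle S_i,\mathcal A_{m-1}\rangle$. The Poincar\'e inequality and induction give
\[
\E\langle S,\mathcal A_m\rangle^2\le r^2m^2\sum_i\E\langle S_i,\mathcal A_{m-1}\rangle^2\le r^{2m}m!^2\|S\|_F^2 .
\]
Now $a_t(\theta+v)=\E[Xw(X,v)]$. For a unit vector $u$ we therefore have
\[
\big\langle S,\nabla^m\langle u,a_t\rangle(\theta)\big\rangle=\Cov\big(\langle u,X\rangle,\langle S,\mathcal A_m(X)\rangle\big)\le r\cdot r^mm!\,\|S\|_F.\qedhere
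\]
\end{proof}

Let $\tau_0$ be the first time at which $\|A_t(\theta_t)\|_\op=3$. Put $\tau=\min\{\tau_0,1/(3\psi)\}$, and write $\bar t=\max\{t,\tau\}$. Using \eqref{e:kls} before time $\tau$ and \eqref{e:bl} afterwards, we get $C_P(\bar Q_{t,\theta_t})\le1/\bar t$. Hence
\begin{equation}\label{e:ak}
[a_t]_k(\theta_t)\le\bar t^{\,-(k+1)/2}\qquad\text{for all }t\ge0,\ k\ge1 .
\end{equation}

\begin{lem}\label{l:tau}
For $x\ge3\psi$, we have $\Pj(1/\tau>x)\le ne^{-x/(216\psi)}$.
\end{lem}

\begin{proof}
Let $t\le\tau_0$, and let $\wt X$ be a centered draw from $\bar Q_{t,\theta_t}$. For a unit vector $u$ and a symmetric matrix $S$, inequality \eqref{e:kls} gives
\[
\Cov\big(\langle u,\wt X\rangle,\wt X^\top S\wt X\big)^2\le3\cdot3\psi\cdot4\,\E|S\wt X|^2\le108\psi\|S\|_F^2 .
\]
So $\sum_iK_{t,i}^2\preceq108\psi I_n$. Let $M_t$ be the martingale part of $A_{t\wedge\tau_0}$ in \eqref{e:dA}, with $M_0=0$. Since $A_{t\wedge\tau_0}\preceq2I_n+M_t$, the event $\tau_0\le t$ forces $\lambda_{\max}(M_t)\ge1$.

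The second derivative of $M\mapsto\tr e^M$ in a symmetric direction $K$ is at most $\tr(e^MK^2)$. By It\^o's formula, $\E\tr e^{\beta M_t}\le ne^{54\psi\beta^2t}$. Thus $\Pj(\tau_0\le t)\le ne^{54\psi\beta^2t-\beta}$. Take $t=1/x$ and $\beta=x/(108\psi)$.
\end{proof}

\subsection{Bounding derivatives along the path}

Write $W_t=\sum_{i=1}^Jc_i(t)\xi_i+W_t^\circ$ for $t\le t_J$, where $c_i(t)$ is the length of $[0,t]\cap[t_{i-1},t_i]$ divided by $\sqrt h$. The process $W^\circ$ consists of Brownian bridges and is independent of $\xi$. Fix $W^\circ$. Then \eqref{e:sde} is an ordinary integral equation, and its solution is a smooth function of $\xi$ with bounded derivatives. In the next lemma, derivatives of $\theta_t$ and $F_j$ are taken with respect to $\xi$. The time $\tau$ is evaluated on the given path and is never differentiated.

\begin{lem}[Higher-order sensitivity to the noise]\label{l:path}
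For all $j$ and all $m\ge1$,
\[
[F_j]_m\le\frac{20}{\sqrt\tau}\Big(288\sqrt{T/\tau}\Big)^{m-1}.
\]
\end{lem}

\begin{proof}
Let $z=\sqrt{\tau/T}/288$ and $x(t)=\sum_{k=1}^m[\theta_t]_kz^k$. This function is continuous and $x(0)=0$. We claim that $x(t)\le10z\bar t/\sqrt\tau$ for all $t\le t_J$. By continuity, it is enough to prove this under the assumption that $x(s)\le12z\bar s/\sqrt\tau$ for all $s\le t$.

Under that assumption $x(s)/\sqrt{\bar s}\le1/24$. So \eqref{e:chain} and \eqref{e:ak} give
\begin{equation}\label{e:maj}
\sum_{k=1}^m[a_s(\theta_s)]_kz^k\le\sum_{k\ge1}\frac{x(s)^k}{\bar s^{(k+1)/2}}
\le\frac{x(s)}{\bar s}+\frac{2x(s)^2}{\bar s^{3/2}}
\le\frac{x(s)}{\bar s}+z\sqrt{\frac{\bar s}{\tau T}} .
\end{equation}
The map $\xi\mapsto W_t$ is affine, with $[W_t]_1\le\sqrt t$. Differentiating \eqref{e:sde} therefore gives $x(t)\le f(t)+y(t)$, where
\[
f(t)=z\sqrt{\bar t}+\frac{z\,\bar t^{\,3/2}}{\sqrt{\tau T}},\qquad y(t)=\int_0^t\frac{x(s)}{\bar s}\,ds .
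\]
Put $b=2z/\sqrt\tau$. Then $f(t)\le b\bar t$ and $\int_\tau^Tf(s)s^{-2}ds\le2b$. We have $y'\le(f+y)/\bar t$. On $[0,\tau]$ this gives $y\le(e-1)b\tau$. After time $\tau$ it gives $(y/t)'\le f/t^2$. Hence $y(t)\le(e+1)b\bar t$, and $x(t)\le(e+2)b\bar t\le10z\bar t/\sqrt\tau$ as claimed.

The right side of \eqref{e:maj} at $s=t_j$ is now at most $20z/\sqrt\tau$. Keeping only the term $k=m$ on the left proves the lemma.
\end{proof}

\subsection{Approximation with a polynomial}

\begin{lem}[Existence of a low-degree drift]\label{l:approx}
For each $j<J$ there is $g_j^*\in\cP_j$ with
\[
\|g_j^*-F_j\|^2+\pen(g_j^*)\le\eta_0 .
\]
\end{lem}

\begin{proof}
Let $f=\E[F_j\mid\xi_1,\dots,\xi_j]$, which is the average of $F_j$ over $W^\circ$. Let $g_j^*=\Pi f$.

We first compare $f$ with $F_j$, using the Euler chain \eqref{e:euler}. By \eqref{e:disc},
\[
\|\theta_j'-\theta_{t_j}\|\le\sqrt{2nhT}+h\sum_{i<j}\ell_i\|\theta_i'-\theta_{t_i}\| .
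\]
Gr\"onwall's inequality gives $\|\theta_j'-\theta_{t_j}\|\le e^2\rho^2T\sqrt{2nhT}$. Since $a_{t_j}(\theta_j')$ is a function of $\xi$,
\begin{equation}\label{e:ap1}
\|f-F_j\|^2\le\|a_{t_j}(\theta_j')-F_j\|^2\le2e^4\rho^8T^3nh\le e^{-3N}.
\end{equation}

Next we bound the Hermite tail of $f$. Take $m=2N$. Lemma~\ref{l:tau} gives $(\E\tau^{-m})^{1/m}\lesssim\psi N$. By Jensen's inequality and Lemma~\ref{l:path},
\[
\E\|\nabla^mf\|_F^2\le n\,m!^2\,\E[F_j]_m^2\le n(C'\psi TN^3)^m
\]
for an absolute constant $C'$ independent of $C$. Let $f_d$ be the degree-$d$ Hermite component of $f$. The left side equals $\sum_dd(d-1)\cdots(d-m+1)\|f_d\|^2$. Since $D\ge2m$, for $C\ge2e^2C'$ we get
\begin{equation}\label{e:ap2}
\sum_{d>D}d\,\|f_d\|^2\le(2/D)^{m-1}\,n(C'\psi TN^3)^m\le nDe^{-4N}\le e^{-3N}.
\end{equation}
This bounds both $\|f-g_j^*\|^2$ and $\E\|\nabla(f-g_j^*)\|_F^2$.

Finally, use Jensen's inequality, the case $m=1$ of Lemma~\ref{l:path}, and Lemma~\ref{l:tau}. For large $C$ they give
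\[
\pen(f)\le\E\big[(400/\tau)\one\{400/\tau>C\psi N\}\big]\le e^{-3N}.
\]
With \eqref{e:ap1} and \eqref{e:ap2}, each of the two terms in the lemma is at most $4e^{-3N}$.
\end{proof}

\section{From approximation to learning}

In this section $N=\lceil C_0T\ln(2n/\ep)\rceil$. By \eqref{e:disc},
\[
h\sum_{j<J}V_j\le2+\ln(\rho^2T)+\ln(\sqrt n/\ep)+\kappa\psi T .
\]
For large $C_0$ this is at most $N/(2\kappa)$. Hence, for all $j$,
\begin{equation}\label{e:budget}
\eta_j\le e^{-3N/2},\qquad \kappa h\sum_{i<j}V_i\eta_i=\eta_j-\eta_0,\qquad 1\le V_j\le e^{N/4},\qquad V_{j-1}\le2V_j .
\end{equation}
We will show by induction that the polynomials computed by Algorithm~\ref{alg} satisfy
\begin{equation}\label{e:ind}
\|g_j-F_j\|^2+\pen(g_j)\le\kappa V_j\eta_j .
\end{equation}
When analyzing step $j$, we condition on the earlier steps, so that $g_0,\dots,g_{j-1}$ are fixed. If \eqref{e:ind} holds for all indices below $j$, then \eqref{e:budget} gives $S_i\le\eta_i$ for $i\le j$. Lemma~\ref{l:gir} then gives
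\begin{equation}\label{e:past}
\|\wh F_j-F_j\|^2\le2V_j\eta_j,\qquad d_H^2(\nu_j,\wh\nu_j)\le6\eta_j .
\end{equation}

\subsection{Robust mean estimation}

We use the following known result.

\begin{thm}[\cite{DKKLMS,SCV,DKP}]\label{t:rob}
Let $\eta$ be below a small absolute constant. Let $\nu$ be a distribution on $\R^d$ with mean $u$ and covariance at most $VI_d$, and let $\TV(\nu',\nu)\le\eta$. Given $\eta$, $V$ and $\poly(d,1/\eta,\ln(1/\delta))$ samples from $\nu'$, a polynomial-time algorithm returns $\wh u$ with $|\wh u-u|^2\lesssim V\eta$, with probability at least $1-\delta$.
\end{thm}

Converting \eqref{e:past} to TV distance would lose a square root, which the induction cannot afford. The loss is avoidable.

\begin{lem}\label{l:rob}
Theorem~\ref{t:rob} remains true under the hypothesis $d_H^2(\nu',\nu)\le\eta$ in place of $\TV(\nu',\nu)\le\eta$.
\end{lem}

\begin{proof}
Write $\min\{\nu',4\nu\}=w\nu$, and let $\nu''$ be its normalization. Where $d\nu'>4\,d\nu$, we have $d\nu'\le4(\sqrt{d\nu'}-\sqrt{d\nu})^2$. So $w\nu$ has mass at least $1-4\eta\ge1/2$, and $\TV(\nu',\nu'')\le4\eta$. Since $\nu''\le8\nu$, its covariance is at most $8VI_d$. Also $\int(w-1)^2d\nu\le9\int(\sqrt w-1)^2d\nu\le9\eta$. By Cauchy--Schwarz, the mean of $\nu''$ is within $6\sqrt{V\eta}$ of $u$. Apply Theorem~\ref{t:rob} to $\nu''$.
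\end{proof}

\subsection{Controlling large residuals}\label{s:res}

The residual to be estimated at step $j$ is $U=\wh F_j-g_{j-1}$, a function of $\xi_1,\dots,\xi_j$. The induction hypothesis directly gives only $\|U\|^2\lesssim\kappa V_j\eta_j$. The next lemma removes the factor $\kappa$ from the large values of $U$. This is what lets the induction close.

\begin{lem}\label{l:res}
Suppose that $j\ge1$ and that \eqref{e:ind} holds for all indices below $j$. Let $\mathcal B$ be the event $|U|^2>V_j$. Then
\[
\|U\one_{\mathcal B}\|^2\lesssim V_j\eta_j\qquad\text{and}\qquad\Pj(\mathcal B)\lesssim\eta_j .
\]
\end{lem}

\begin{proof}
Write $U=U_1+U_2$, where $U_1=\wh F_j-g_{j-1}^*$ and $U_2=g_{j-1}^*-g_{j-1}$. By \eqref{e:past}, \eqref{e:disc} and Lemma~\ref{l:approx}, we have $\|U_1\|^2\lesssim V_j\eta_j$. By \eqref{e:ind} and \eqref{e:budget}, we have $\|U_2\|^2\le8\kappa V_j\eta_j$.

Let $f=(|U_2|-\sqrt{V_j}/2)_+$. Then
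\[
|U|\one_{\mathcal B}\le2\big(|U|-\sqrt{V_j}/2\big)_+\le2|U_1|+2f .
\]
So it suffices to bound $\E f^2$. Markov's inequality gives $\Pj(f>0)\le32\kappa\eta_j\le e^{-N}$. By Jensen's inequality on the support of $f$, followed by the Gaussian log-Sobolev inequality,
\[
N\,\E f^2\le\E\Big[f^2\ln\frac{f^2}{\E f^2}\Big]\le2\,\E|\nabla f|^2 .
\]
Almost everywhere, $|\nabla f|\le(\|\nabla g_{j-1}^*\|_\op+\|\nabla g_{j-1}\|_\op)\one\{f>0\}$. Therefore
\[
\E f^2\lesssim\frac{\Lambda^2\,\Pj(f>0)+\pen(g_{j-1}^*)+\pen(g_{j-1})}N
\lesssim\kappa\psi\,\eta_j+\frac\kappa NV_j\eta_j\lesssim V_j\eta_j .
\]
The last step uses $V_j\ge\kappa\psi$ and $N\ge\kappa$. This proves the first claim, and the second follows by Markov's inequality.
\end{proof}

\subsection{Maintaining accuracy}

\begin{lem}[Induction step]\label{l:step}
Suppose that $1\le j<J$ and that \eqref{e:ind} holds for all indices below $j$. Then step $j$ of Algorithm~\ref{alg} can be run in time $e^{O(DN)}$ so that \eqref{e:ind} holds for $j$ with probability at least $1-\ep/(2J)$.
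\end{lem}

\begin{proof}
\emph{An ideal distribution.} Draw $\xi$ from the standard Gaussian and compute $\wh\theta_j$ from it. Then draw
\[
Z\sim\bar Q_{t_j,\wh\theta_j}*\cN\big(0,I_n/(T-t_j)\big).
\]
Given $\xi$, this label has mean $\wh F_j$ and covariance at most $V_jI_n$. Let
\[
\Xi=\one_{\mathcal B^c}\,\Phi_j(\xi)\otimes(Z-g_{j-1}(\xi)).
\]
The mean of $\Xi$ is the coefficient vector of $\Pi(U\one_{\mathcal B^c})$. For $\phi\in\cP_j$, identified with its coefficient vector,
\[
\E\langle\Xi,\phi\rangle^2
=\E\Big[\one_{\mathcal B^c}\Big(\phi(\xi)^\top\Cov(Z\mid\xi)\,\phi(\xi)+\langle\phi(\xi),U\rangle^2\Big)\Big]\le2V_j\|\phi\|^2 .
\]
So $\Cov(\Xi)\preceq2V_jI$.

\emph{Comparison with the data.} Suppose first that $Y\sim\bar Q*\cN(0,I_n/T)$. Then the bridge drawn by the algorithm has the law of $(tX+B_t)_{t\le T}$, and its label is $Z=X+(B_T-B_{t_j})/(T-t_j)$. So the first $j$ grid values have law $\nu_j$. Given these values, $Z$ has law $\bar Q_{t_j,\theta_{t_j}}*\cN(0,I_n/(T-t_j))$.

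Line~\ref{l:enc} inverts line~\ref{l:gen}. Replacing $\nu_j$ by $\wh\nu_j$ therefore turns the pair $(\wh\xi,Z)$ into the ideal pair $(\xi,Z)$. By \eqref{e:past}, this replacement costs $\lesssim\eta_j$ in $d_H^2$. Replacing $Q$ by $\bar Q$ costs at most $2e^{-3N}$, and inserting $\one_{\mathcal B^c}$ costs at most $2\Pj(\mathcal B)$. By Lemma~\ref{l:res}, the vectors in line~\ref{l:vec} are iid from a law within squared Hellinger distance $C_1\eta_j$ of the law of $\Xi$. The constant $C_1$ does not depend on $\kappa$ or $C_0$.

\emph{The regression.} In line~\ref{l:mean}, apply Lemma~\ref{l:rob} with parameters $C_1\eta_j$ and $2V_j$. With probability at least $1-\ep/(4J)$ it gives $\|u_j-\Pi(U\one_{\mathcal B^c})\|^2\lesssim V_j\eta_j$. We have the identity
\[
\wt g_j-g_j^*=\big(u_j-\Pi(U\one_{\mathcal B^c})\big)-\Pi(U\one_{\mathcal B})+\Pi(\wh F_j-g_j^*).
\]
Lemma~\ref{l:res}, \eqref{e:past} and Lemma~\ref{l:approx} bound the last two terms. Thus
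\begin{equation}\label{e:reg}
\|\wt g_j-g_j^*\|^2\lesssim V_j\eta_j .
\end{equation}
In particular $g_j^*$ is feasible in line~\ref{l:opt}.

\emph{The penalty.} The objective in line~\ref{l:opt} is convex. On the feasible ball, $\|g-\E g\|\le3+\sqrt{2n}$. One Gaussian draw $\xi$ gives an unbiased subgradient of norm at most $2+2(3+\sqrt{2n})\|\nabla\Phi_j(\xi)\|_F^2$. By hypercontractivity its second moment is $e^{O(DN)}$. So projected stochastic gradient descent \cite{NJLS} reaches expected suboptimality $\eta_0\ep/(4J)$ in $e^{O(DN)}$ steps. By Markov's inequality, with probability at least $1-\ep/(4J)$,
\[
\|g_j-\wt g_j\|^2+\pen(g_j)\le\|g_j^*-\wt g_j\|^2+\pen(g_j^*)+\eta_0 .
\]
With \eqref{e:reg} and Lemma~\ref{l:approx}, this gives $\|g_j-F_j\|^2+\pen(g_j)\lesssim V_j\eta_j$. The hidden constant does not depend on $\kappa$, and we choose $\kappa$ larger than it.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main} and Corollaries~\ref{c:w2} and~\ref{c:den}}

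\begin{proof}[Proof of Theorem~\ref{t:main}]
The constant $F_0$ is the mean of $\bar Q$. By Chebyshev's inequality and \eqref{e:trunc}, $|g_0-F_0|^2\le\eta_0$ with probability at least $1-\ep/2$. This is \eqref{e:ind} for $j=0$. By Lemma~\ref{l:step}, with probability at least $1-\ep$, inequality \eqref{e:ind} holds for every $j<J$.

In that case \eqref{e:past} and \eqref{e:budget} give $\TV(\nu_J,\wh\nu_J)\le3e^{-3N/4}$. By the last claim of Lemma~\ref{l:gir}, the output $\wh\theta_J/t_J$ is $\ep$-close to $P$.

There are $J=e^{O(N)}$ steps, each of cost $e^{O(DN)}$. Since $\psi T=O(N)$, we have $D=O(N^4)$. The total cost is $e^{O(N^5)}$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:w2}]
Let $\Sigma=\Cov(Q)$ and $\sigma=\ep/4$. With probability $1-\ep/2$, a sample of size $\poly(n/\ep)$ gives $\wh\Sigma$ and $\wh\mu$ with $\Sigma\preceq\wh\Sigma\preceq4\Sigma$ and $|\wh\Sigma^{-1/2}(\wh\mu-\mu)|\le1$. Let $X'=\wh\Sigma^{-1/2}(X-\wh\mu)$ for $X\sim Q$, and let $Y\sim\cN(X',\sigma^2I_n)$. By Borell's lemma, $\E|Y|^4\lesssim n^2$.

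Let $r$ be a large constant multiple of $n^{3/2}/\sigma^2$. Learn the law of $Y$ to TV error $r^{-3}$, and replace the generated point by $0$ whenever its norm exceeds $r$. Call the result $\wh Y$. A maximal coupling and Cauchy--Schwarz give
\[
\E|\wh Y-Y|^2\lesssim r^2\cdot r^{-3}+n\,(r^{-3}+n/r^2)^{1/2},
\]
so $\E|\wh Y-Y|^2\le\sigma^2$. The output $\wh\mu+\wh\Sigma^{1/2}\wh Y$ has mean squared distance from $X$ at most $2\sigma^2\|\wh\Sigma\|_\op+2\sigma^2\tr\wh\Sigma\le\ep^2\tr\Sigma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:den}]
Run Algorithm~\ref{alg} with accuracy $\ep_1=c\ep/\sqrt n$, for a small constant $c$.

\emph{Denoising.} Let $j=J-1$. Given $Y$, draw a bridge and compute $\wh\xi$ as in line~\ref{l:enc}. Let $\wh x$ be the projection of $g_j(\wh\xi)$ onto the ball of radius $2\rho$ around $g_0$. This ball contains the support of $\bar Q$. The quantity $|\wh x-a_{t_j}(\theta_{t_j})|^2$ is a function of the grid path and is at most $16\rho^2$. Its mean under $\wh\nu_j$ is at most $\|g_j-\wh F_j\|^2$. By \eqref{e:budget}--\eqref{e:past}, its mean under $\nu_j$ is at most $e^{-N/4}$.

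By \eqref{e:bl} and \eqref{e:dA}, $\|a_T(\theta_T)-F_j\|^2\le n(T-t_j)/t_j^2\lesssim\sqrt n\,\ep_1$. So under the prior $\bar Q$ the excess risk of $\wh x$ is at most $\ep/2$. The Bayes risk of $Q$ is at least $1-e^{-3N}$ times that of $\bar Q$, and the latter is at most $2n$. By Cauchy--Schwarz, the event $|X-\mu|>\rho$ adds at most $e^{-N}$ to the risk of $\wh x$. The first claim follows.

\emph{Density evaluation.} Given $Y$, draw the grid values $\omega$ of a Brownian bridge on $[0,t_J]$ from $0$ to $t_JY$. Let $\lambda$ be the law of $\omega$. Its density is $t_J^{-n}p(Y)b(\omega)$, where $b$ is the explicit conditional density of the bridge. By the proof of Theorem~\ref{t:main}, $\TV(\lambda,\wh\nu_J)\le\ep_1$. The density of $\wh\nu_J$ is an explicit product of Gaussian densities. Set $\wh p=t_J^n\,\wh\nu_J(\omega)/b(\omega)$. Then $\wh p/p(Y)=(d\wh\nu_J/d\lambda)(\omega)$, whose mean distance from $1$ is at most $2\ep_1$.
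\end{proof}

\section{Sample complexity}

We now prove Theorem~\ref{t:samples}.

\subsection{Upper bound}

Take $N=\lceil C_0\ln(2nT/\ep)\rceil$, which is enough for Lemmas~\ref{l:gir} and~\ref{l:approx}. Compute the empirical mean $g_0$ as before. With probability at least $1-\ep/2$, we have $\|g_j^*-g_0\|\le\sqrt{2n}+2$ for every $j$. In each $\cP_j$, take a $\sqrt{\eta_0}$-net of the ball of this radius around $g_0$. Choosing one element from each net gives a family of $\exp(e^{O(DN)})$ samplers.

One of them has squared drift error at most $4\eta_0$ at every step, and hence $S_j\le5T\eta_0$. By Lemma~\ref{l:gir} and \eqref{e:disc}, its output is $\ep$-close to $P$. The minimum distance estimator \cite{DL} finds a $4\ep$-close member of the family, with probability $1-\ep/2$, from $e^{O(DN)}$ fresh samples. Since $DN=O(TN^5)$, rescaling $\ep$ gives the upper bound.

\subsection{Lower bound}

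We perturb a low-dimensional Gaussian by a random polynomial, and then take many independent copies. Let
\[
k=\lfloor n^{1/8}\rfloor,\qquad d=\lfloor\sigma^{-2}\ln k\rfloor,\qquad M=\binom kd .
\]
For small $c$ and large $n$ we have $3\le d\le k^{1/4}$. Let $\gamma=\cN(0,I_k)$, and let $E$ be the centered ball of radius $r=\sqrt{k(1+1/d)}$ in $\R^k$. The chi-squared tail bound gives $\gamma(E^c)\le e^{-\sqrt k/8}$. For $\omega\in\{\pm1\}^M$, define
\[
f_\omega(x)=\frac1{\sqrt M}\sum_{|S|=d}\omega_S\prod_{i\in S}x_i,\qquad v(x)=\frac1M\sum_{|S|=d}\prod_{i\in S}x_i^2 .
\]
By Maclaurin's inequality, $v(x)\le(|x|^2/k)^d\le e$ on $E$.

\paragraph{Log-concavity.}
The norm of a symmetric multilinear form on Euclidean space is attained on the diagonal. Hence, on $E$,
\[
|\nabla f_\omega|\le(d/r)\sup_E|f_\omega|,\qquad\|\nabla^2f_\omega\|_\op\le(d/r)^2\sup_E|f_\omega| .
\]
So $\sup_E|f_\omega|$ is at most twice the maximum over an $r/(2d)$-net of $E$, which we can take of size at most $(5d)^k$. For uniformly random $\omega$ and fixed $x\in E$, Hoeffding's inequality gives $\Pj(|f_\omega(x)|>k/2)\le2e^{-k^2/(8e)}$. Thus at least half of all $\omega$ satisfy $\sup_E|f_\omega|\le k$. Call them admissible. For these, $\|\nabla^2f_\omega\|_\op\le d^2\le k$ on $E$. Set
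\[
Q_\omega=\Big(1+\frac{f_\omega}{4k}\Big)\,\gamma(\,\cdot\mid E).
\]
The negative log-density has Hessian at least $\frac23I_k$ on $E$, so $Q_\omega$ is log-concave. Since $d\ge3$, sign symmetry shows that $Q_\omega$ has the same mass, mean and covariance as $\gamma(\cdot\mid E)$. In particular its covariance is at most $I_k$. Density ratios are at most $5/3$, so $\KL(Q_\omega\|Q_{\omega'})\le1$.

\paragraph{A packing.}
Fix $\omega'$ and let $G(\omega)=\|f_\omega-f_{\omega'}\|_{L^1(\gamma)}$. This function is convex and $M^{-1/2}$-Lipschitz. We have $\E_\gamma v=1$ and $\E_\gamma v^2\le3^d$, so $\E_\gamma[v\one_E]\ge1/2$ for large $k$. By symmetry and Khintchine's inequality,
\[
\E_\omega G\ge\E_\omega\|f_\omega\|_{L^1(\gamma)}\ge\frac{\E_\gamma\sqrt v}{\sqrt2}\ge\frac1{2\sqrt{2e}}>0.2 .
\]
Talagrand's inequality for convex functions gives $\Pj(G\le0.1)\le e^{-\Omega(M)}$. Greedy selection yields $e^{\Omega(M)}$ admissible vectors whose polynomials are pairwise at $L^1(\gamma)$ distance more than $0.1$.

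\paragraph{The effect of noise.}
Let $\alpha=(1+\sigma^2)^{-1/2}$. The signed measure $(f_\omega\gamma)*\cN(0,\sigma^2I_k)$ has density $\alpha^df_\omega(\alpha y)$ with respect to $\cN(0,\alpha^{-2}I_k)$. Also $\alpha^d\ge e^{-d\sigma^2/2}\ge k^{-1/2}$. Let $P_\omega=Q_\omega*\cN(0,\sigma^2I_k)$. For distinct members of the packing,
\[
2\TV(P_\omega,P_{\omega'})\ge\frac1{4k}\Big(0.1\,k^{-1/2}-2\gamma(E^c)^{1/2}\Big)=\Omega(k^{-3/2}).
\]

\paragraph{Conclusion.}
Let $Q$ be the product of $k^7$ copies of $Q_\omega$, padded to dimension $n$ with independent standard Gaussians. It satisfies Assumption~\ref{a:lc}. Recall that $\TV(\nu^{\otimes b},\nu'^{\otimes b})\ge1-e^{-b\TV(\nu,\nu')^2/2}$. So the smoothed laws for distinct $\omega$ are at TV distance more than $1/2$, and a learner with error $1/4$ identifies $\omega$. The KL divergence between any two of these choices of $Q$ is at most $k^7\le n$. By Fano's inequality the learner needs $\Omega(M/n)$ samples. Since $M\ge(k/d)^d\ge k^{3d/4}$, this is $\exp(\Omega(\sigma^{-2}\ln^2n))$. \qed

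\end{document}
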